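# Eigenvector Selection via Column Sampling in Doubly Stochastic Riemannian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix eigen-decomposition asks for individual eigenvectors, but trace maximization determines only their span. The eigensolver DSRG-EIGS of Xu, Zhao, Cao and Li (2016) maximizes the trace by updating randomly chosen columns along an unbiased gradient estimate. We ask which basis of the leading eigenspace it returns, and show that the column sampling probabilities decide, although they cancel from the expected gradient. For step sizes $\eta t^{-\beta}$ with $0<\beta<1/2$ and sufficiently separated probabilities, the $r$-th most frequently sampled column converges to the $r$-th eigenvector, almost surely and from every initialization. For length-squared sampling of the entries of a dense matrix, any distinct probabilities suffice. For Gaussian streaming PCA we treat all column distributions: the variances captured by the columns converge to limits given by an isotonic regression. This yields an exact threshold for eigenvector recovery, and shows that uniform sampling makes all columns capture the same variance.

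## 1. Introduction

Computing the leading eigenvectors of a symmetric matrix $A$ is a basic step in principal component analysis (PCA), spectral clustering and kernel methods. A standard approach maximizes $\operatorname{tr}(X^\top AX)$ over matrices with $q$ orthonormal columns. Every orthonormal basis of the leading eigenspace is a maximizer, so guarantees for this approach concern the span of $X$. Methods that return ordered eigenvectors put an asymmetry into the mean update, through Gram–Schmidt steps or unequal weights (Oja & Karhunen, 1985; Sanger, 1989; Brockett, 1991).

DSRG-EIGS (Xu et al., 2016) lies between these two kinds of method. It samples a piece of $A$, samples column $r$ of $X$ with probability $p_r$, and moves that column with importance weight $1/p_r$. Its expected gradient is rotation equivariant and independent of $p$, but its noise distinguishes the columns. Xu et al. prove convergence of the span from a warm start, and choose $p$ uniform to minimize a variance bound. The behavior of the individual columns appears not to have been studied.

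We show that, under slowly decaying steps, the noise selects the basis. Each column has a *temperature*, its noise variance divided by $p_r$, and Rayleigh quotient passes from hot columns to cold ones according to a discrete heat equation. This has two main consequences.

1. If the ratios $p_r/p_{r+1}$ exceed an explicit anisotropy constant of the noise, the columns converge to the ordered eigenvectors, with the same rate exponent as the span (Theorem 4.2).
2. In streaming PCA, the limiting Rayleigh quotients have a closed form for every $p$. With $p_1\ge\dots\ge p_q$, the columns converge to eigenvectors exactly when $p_r/p_{r+1}\ge\lambda_r/\lambda_{r+1}$ for all $r<q$. Uniform sampling makes $X^\top AX$ as far from diagonal as an optimal basis allows (Theorem 4.6).

The general theory of noise-induced drift (Katzenberger, 1991; Li et al., 2022) describes a limit of vanishing step size over a bounded interval of rescaled time. Our results concern a single infinite run, and they exclude convergence to a wrongly ordered eigenbasis. Such a basis is a global maximizer at which the gradient noise has no rotational component, so the usual saddle avoidance theorems do not apply to it.

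Section 2 recalls the problem and the algorithm. Section 3 describes the drift, and Section 4 states the convergence results. Section 5 gives examples, Section 6 discusses related work, and Section 7 concludes. All proofs are in the supplementary material after the references.

## 2. Preliminaries

### 2.1. Matrix Eigen-decomposition

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Fix $2\le q<n$. Put $V=[u_1,\dots,u_q]$ and $V_\perp=[u_{q+1},\dots,u_n]$, and let $\Sigma$ and $\Sigma_\perp$ be the corresponding diagonal matrices of eigenvalues. The index $k$ always ranges over $q+1,\dots,n$, and $g_{ik}=\lambda_i-\lambda_k$ for $i\le q$. On the Stiefel manifold $\mathrm{St}(n,q)=\{X:X^\top X=I\}$ we consider

$$f(X)=\tfrac12\operatorname{tr}(X^\top AX),\qquad \operatorname{Grad}f(X)=(I-XX^\top)AX .$$

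Norms are Frobenius norms, and $[B,B']=BB'-B'B$. We write $a_t=\tilde O(b_t)$ if, for every $\varepsilon>0$, $\|a_t\|\le t^\varepsilon b_t$ for all large $t$. For random sequences this is a statement about a sample path.

### 2.2. Doubly Stochastic Riemannian Gradient

We study the single-column, inversion-free form of DSRG-EIGS, with a general unbiased sample $A_t$ of $A$. The sample need not be symmetric. The stochastic gradient is

$$G=p_r^{-1}(I-XX^\top)A_tXe_re_r^\top,\qquad \mathbb E\,G=\operatorname{Grad}f(X).$$

The update is $X_{t+1}=R_{X_t}(\alpha_tG)$, where $R$ is the Cayley retraction.

> **Algorithm 1** (DSRG-EIGS with column probabilities $p$)
>
> **Input:** $X_1\in\mathrm{St}(n,q)$, probabilities $p_1,\dots,p_q>0$, steps $\alpha_t=\eta t^{-\beta}$ with $\eta>0$.
>
> **For** $t=1,2,\dots$:
> 1. Draw $A_t$, and independently draw $r\sim p$.
> 2. Let $x$ be column $r$ of $X_t$, and put $v=p_r^{-1}(I-X_tX_t^\top)A_tx$.
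> 3. Obtain $X_{t+1}$ by replacing $x$ with $\dfrac{(1-\alpha_t^2\|v\|^2/4)\,x+\alpha_tv}{1+\alpha_t^2\|v\|^2/4}$.

Write $x_{t,r}$ for column $r$ of $X_t$. We assume throughout:

* **(A1)** $\lambda_1>\dots>\lambda_q>\lambda_{q+1}$.
* **(A2)** The $A_t$ are i.i.d., with mean $A$ and finite moments of all orders.
* **(A3)** If $x\ne0$ lies in a $q$-dimensional invariant subspace of $A$, and $u$ is an eigenvector orthogonal to that subspace, then $\mathbb P(u^\top A_tx\neq0)>0$.

Assumption (A3) keeps the noise from vanishing at stationary points. Section 5 verifies it for entry sampling, block sampling and streaming PCA.

## 3. Drift Induced by Column Sampling

The maximizers of $f$ are the matrices $VQ$ with $Q\in O(q)$. Write $Q_r$ for column $r$ of $Q$.

The intuition is as follows. A noisy step tilts the span of $X$, and the mean gradient then restores it. Different components of the tilt decay at different rates $g_{ik}$, so the span returns by a different path and encloses an area of order $\alpha_t^2$. The basis is parallel transported around this loop and comes back slightly rotated.

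### 3.1. Column Temperatures

For $x\in\operatorname{span}V$, let $\nu_k(x)=\mathbb E(u_k^\top A_tx)^2$. Define the *temperature* of column $r$ in direction $u_k$, and an associated matrix, by

$$T_{rk}(Q)=\frac{\nu_k(VQ_r)}{p_r},\qquad \Theta_k(Q)=\sum_rT_{rk}(Q)\,Q_rQ_r^\top .$$

We will prove that, in the time scale $\sum_t\alpha_t^2$, the basis follows the vector field

$$Z(Q)=\Omega(Q)Q,\qquad \Omega_{ij}=\sum_k\frac{\lambda_j-\lambda_i}{2(g_{ik}+g_{jk})}\,(\Theta_k)_{ij}. \tag{1}$$

The matrix $\Omega$ is skew-symmetric. It vanishes at every signed permutation matrix, so every ordering of the eigenvectors is an equilibrium.

### 3.2. Exchange of Rayleigh Quotients

Let $h_r(Q)=Q_r^\top\Sigma Q_r$ be the Rayleigh quotient of column $r$. We write $Z\varphi$ for the derivative of a function $\varphi$ along $Z$.

**Proposition 3.1.** *There is $c>0$ such that, on $O(q)$,*

$$Zh_r=\sum_k\sum_{s\ne r}w_{rsk}\,(T_{sk}-T_{rk}),$$

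*where*

$$w_{rsk}=w_{srk}=2\int_0^\infty\Big(\sum_i g_{ik}e^{-\tau g_{ik}}Q_{ir}Q_{is}\Big)^2d\tau\ \ge\ c\sum_iQ_{ir}^2Q_{is}^2 .$$

Thus a colder column gains from a hotter one as long as both have a component along a common eigenvector.

## 4. Theoretical Analysis

The three theorems below hold for every $X_1$ and every $\eta>0$.

### 4.1. Convergence of the Subspace

**Theorem 4.1.** *If $0<\beta<1$, then $\|V_\perp^\top X_t\|^2=\tilde O(t^{-\beta})$ almost surely.*

This needs no warm start, but it does not identify the columns.

### 4.2. Convergence to Ordered Eigenvectors

Define the *anisotropy* of the noise by

$$\chi=\max_k\ \max\Big\{\frac{\nu_k(x)}{\nu_k(x')}:\ x,x'\in\operatorname{span}V,\ \|x\|=\|x'\|=1\Big\}.$$

By (A3), $1\le\chi<\infty$.

**Theorem 4.2.** *Let $0<\beta<1/2$, and suppose $p_r>\chi\,p_{r+1}$ for all $r<q$. Then almost surely there are signs $\epsilon_r\in\{\pm1\}$ such that*

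$$\|x_{t,r}-\epsilon_ru_r\|^2=\tilde O(t^{-\beta}),\qquad r=1,\dots,q .$$

*Almost surely, no larger exponent is valid for any column.*

The proof rests on three lemmas, in which $0<\beta<1/2$. For a set $S$ of columns, put $P_S(Q)=\sum_{r\in S}Q_rQ_r^\top$. For $\mathcal I\subseteq\{1,\dots,q\}$, put $E_{\mathcal I}=\sum_{i\in\mathcal I}e_ie_i^\top$.

**Lemma 4.3 (averaging).** *There is an adapted process $W_t\in O(q)$ such that, almost surely, $X_t=VW_t+\tilde O(\sqrt{\alpha_t})$ and*

$$W_{t+1}-W_t=\alpha_t^2Z(W_t)+m_{t+1}+\tilde O(\alpha_t^3).$$

*Here $m_{t+1}$ is a martingale difference of scale $\tilde O(\alpha_t^{3/2})$, in the sense of Section A.*

**Lemma 4.4 (separation).** *Almost surely, the following holds for every $S$. If $\liminf_t\,(T_{sk}-T_{rk})(W_t)>0$ for all $r\in S$, $s\notin S$ and $k$, then $P_S(W_t)=E_{\mathcal I}+\tilde O(\sqrt{\alpha_t})$ for some $\mathcal I$.*

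**Lemma 4.5 (ordering).** *Almost surely, the following holds for every partition $S_1,S_2,\dots$ of the columns. Suppose that, for some $\delta>0$ and every $k$,*

$$T_{rk}(W_t)=T^*_{jk}+O(t^{-\delta})\quad(r\in S_j),\qquad T^*_{1k}<T^*_{2k}<\cdots .$$

*Then $P_{S_j}(W_t)=E_{\mathcal I_j}+\tilde O(\sqrt{\alpha_t})$, where $\mathcal I_1$ consists of the first $|S_1|$ indices, $\mathcal I_2$ of the next $|S_2|$, and so on.*

### 4.3. Arbitrary Column Probabilities

In streaming PCA a column becomes hotter as its Rayleigh quotient grows. Temperatures can therefore equalize before the columns separate. The next theorem determines the outcome.

**Theorem 4.6.** *Let $0<\beta<1/2$ and $\lambda_q>0$. Suppose $\nu_k(x)=c_k\,x^\top Ax$ on $\operatorname{span}V$, with constants $c_k>0$. Label the columns so that $p_1\ge\dots\ge p_q$. Let $\theta_r^*$ be the slope, on its $r$-th interval, of the greatest convex minorant of the points*

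$$(p_1+\dots+p_r,\ \lambda_1+\dots+\lambda_r),\qquad r=0,\dots,q. \tag{2}$$

*Then almost surely*

$$x_{t,r}^\top Ax_{t,r}\longrightarrow p_r\theta^*_r\qquad(r=1,\dots,q),$$

*and $\sum_{r\in S}x_{t,r}x_{t,r}^\top=\sum_{r\in S}u_ru_r^\top+\tilde O(t^{-\beta/2})$ for each level set $S$ of $r\mapsto\theta_r^*$. In particular:*

*(a) If $\lambda_1/p_1\le\dots\le\lambda_q/p_q$, then each $x_{t,r}$ converges to $u_r$ or $-u_r$. Otherwise, with probability one, $X_t$ does not converge to a matrix of eigenvectors.*

*(b) If $p_1+\dots+p_r\le(\lambda_1+\dots+\lambda_r)/\operatorname{tr}\Sigma$ for all $r$, then $x_{t,r}^\top Ax_{t,r}\to p_r\operatorname{tr}\Sigma$. This includes uniform sampling.*

Equivalently, $\theta^*$ is the nondecreasing isotonic regression of $(\lambda_r/p_r)$ with weights $p_r$ (Barlow et al., 1972). In case (b), each column's share of the captured variance equals its sampling probability.

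The squared off-diagonal norm of $Q^\top\Sigma Q$ is $\sum\lambda_r^2-\sum h_r^2$, so uniform sampling maximizes it. Also, $\chi=\lambda_1/\lambda_q$ in this setting. Part (a) therefore shows that the constant in Theorem 4.2 is sharp for $q=2$.

### 4.4. Square-summable Step Sizes

The range of $\beta$ in Theorems 4.2 and 4.6 cannot be extended beyond $1/2$. In particular, those theorems fail for the $1/t$ schedule of Xu et al.

**Proposition 4.7.** *Let $\beta>1/2$, $X_1=VQ$ with $Q\in O(q)$, and $\varepsilon>0$. For all sufficiently small $\eta$, $\ \mathbb P(\sup_t\|X_t-X_1\|\le\varepsilon)\ge1-\varepsilon$.*

## 5. Examples

This section applies the theorems to three sampling schemes. We report no simulations.

### 5.1. Entry Sampling

Suppose $A$ has no zero entry, and let $A_t=\pi_{ab}^{-1}A_{ab}e_ae_b^\top$ with probability $\pi_{ab}>0$. Assumption (A3) holds because $u(a)x(b)\ne0$ for some $a,b$. Moreover,

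$$\nu_k(x)=\sum_{a,b}u_k(a)^2x(b)^2A_{ab}^2/\pi_{ab}.$$

The importance sampling of Xu et al. is $\pi_{ab}\propto|A_{ab}|$, and gives $\chi\le\max|A_{ab}|/\min|A_{ab}|$. The choice $\pi_{ab}\propto A_{ab}^2$ gives $\nu_k(x)=\|A\|^2\|x\|^2$, so $\chi=1$. In that case *any* distinct column probabilities produce the ordered eigenvectors, however close they are to uniform.

### 5.2. Block Sampling

Consider the block sampling of Xu et al. with more than $q$ block rows. Then (A1)–(A3) hold for Lebesgue-almost every $A$.

To see this, we may assume that $A$ is invertible with simple spectrum. If $u_j^\top A_tx$ vanishes for every block, then $\sum_{a\in B}u_j(a)(Ax)(a)=0$ for every block row $B$. It therefore suffices that the matrix $\big(\sum_{a\in B}u_j(a)u_i(a)\big)_{B,\,i\in\mathcal I}$ have rank $q$ whenever $|\mathcal I|=q$ and $j\notin\mathcal I$. The rank is $q$ if these $q+1$ eigenvectors are supported on $q+1$ coordinates from distinct block rows, with $u_j$ constant there. So the condition fails only on a proper algebraic subset of each component of $O(n)$.

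### 5.3. Streaming PCA

Let $A_t=z_tz_t^\top$, where $z_t$ has a density and all moments, and $V^\top z_t$ is independent of $V_\perp^\top z_t$. Nondegenerate centered Gaussian data are an example. Then (A3) holds and $\nu_k(x)=\lambda_k\,x^\top Ax$, so Theorem 4.6 applies.

*Table 1. Limits given by Theorem 4.6 for $(\lambda_1,\lambda_2,\lambda_3)=(6,4,2)$.*

| $p$ | Rayleigh quotients | Consequence |
|---|---|---|
| $(1/3,1/3,1/3)$ | $(4,4,4)$ | equal variances |
| $(0.4,0.35,0.25)$ | $(4.8,4.2,3)$ | variances proportional to $p$ |
| $(0.45,0.45,0.1)$ | $(5,5,2)$ | column 3 finds $u_3$ |
| $(0.8,0.1,0.1)$ | $(6,3,3)$ | column 1 finds $u_1$ |
| $(0.6,0.3,0.1)$ | $(6,4,2)$ | all eigenvectors, in order |

## 6. Related Work

Guarantees for stochastic trace maximization usually concern the span. Examples are the warm-start bound of Xu et al. (2016) and the global finite-sample bounds for Oja's algorithm (Allen-Zhu & Li, 2017; Huang et al., 2021). Ordered eigenvectors have been obtained through triangular corrections (Oja & Karhunen, 1985; Sanger, 1989; Gemp et al., 2022), weighted objectives (Brockett, 1991), nested dropout (Rippel et al., 2014) and non-uniform regularization (Bao et al., 2020). All of these break the symmetry in the mean update, whereas here it is broken only by the variance.

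The closest analytical work studies drift along a manifold of minimizers (Katzenberger, 1991; Blanc et al., 2020; Li et al., 2022; Shalova et al., 2024). The existence of a drift of order $\alpha^2$ is their insight, and (1) is a drift of that kind. Our contributions are the exchange law, its global consequences, and their almost sure validity for the discrete algorithm. Ziyin et al. (2024) find noise-balanced equilibria for symmetries with symmetric generators, which excludes rotations. Pashakhanloo (2025) computes a rotational diffusion of order $\alpha^3$ for Oja's subspace rule, and Pashakhanloo & Zavatone-Veth (2026) study scale symmetries in linear autoencoders. Rotation driven by unequal temperatures is known in physics as the Brownian gyrator (Filliger & Reimann, 2007).

Our averaging uses the classical perturbed test function method (Kushner & Yin, 2003). Theorem 4.1 belongs with known results on avoiding unstable equilibria of the mean field (Pemantle, 1990; Mertikopoulos et al., 2020). We prove it because we need a rate under the weak condition (A3). The Lyapunov function for Theorem 4.6 is a weighted squared norm of a moment map (Kirwan, 1984), and its minimizer is described by a lexicographically optimal base (Fujishige, 1980). Equal-variance bases are computed deliberately in isotropic hashing (Kong & Li, 2012).

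## 7. Conclusion

With slowly decaying steps, the column distribution of DSRG-EIGS acts on the basis even though it leaves the expected gradient unchanged. Separated probabilities yield ordered eigenvectors, and in streaming PCA every distribution yields an explicit allocation of variance.

The results are asymptotic, and we do not claim that this mechanism is faster than a final Rayleigh–Ritz step. Finite-time bounds, the boundary case $\beta=1/2$, blocks of several columns, and nearly uniform probabilities under general anisotropic noise remain open.

---

# Supplementary Material

We write $\mathbb E_t$ for expectation given the draws made before step $t$, so $X_t$ is adapted. The positive constants $c,C$ may change from line to line.

## A. Three Lemmas on Stochastic Approximation

An adapted sequence $m_{t+1}$ is a *noise of scale* $\sigma_t$ if $\sigma_t$ is adapted, $\mathbb E_tm_{t+1}=0$, and $\mathbb E_t\|m_{t+1}\|^d\le C_d\sigma_t^d$ for every $d\ge2$, with deterministic $C_d$.

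**Lemma A.1.** *Almost surely, for every $a$ such that $\sigma_t=\tilde O(t^{-a})$,*

$$\max_{t/2\le u<v\le2t}(v-u)^{-1/2}\Big\|\sum_{s=u}^{v-1}m_{s+1}\Big\|=\tilde O(t^{-a}).$$

*Proof.* Fix a rational $a'$, and replace $m_{s+1}$ by $m_{s+1}\mathbf 1\{\sigma_s\le s^{-a'}\}$. By the Burkholder and Minkowski inequalities, each normalized sum then has $L^d$ norm $O(t^{-a'})$ for every $d$. Markov's inequality, a union bound over $O(t^2)$ pairs, and Borel–Cantelli show that the maximum is $\tilde O(t^{-a'})$ almost surely. If $a'<a$, the replacement changes only finitely many terms. Let $a'\uparrow a$. ∎

Let $\mathcal M$ be a compact smooth submanifold of a Euclidean space, and let $Z$ be any smooth tangent field on it. Let $\gamma_t=\alpha_t^j$, where $j\in\{1,2\}$ and $j\beta<1$. An adapted process $W_t\in\mathcal M$ *follows $Z$ with gain $\gamma_t$* if almost surely

$$W_{t+1}-W_t=\gamma_tZ(W_t)+m_{t+1}+\tilde O(\gamma_t\alpha_t),$$

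where $m$ is a noise of scale $\tilde O(\sqrt{\gamma_t\alpha_t})$. Then $\|W_{t+1}-W_t\|^2=\tilde O(\gamma_t\alpha_t)$. For smooth $\varphi$ on $\mathcal M$, Taylor's theorem therefore gives

$$\varphi(W_{t+1})-\varphi(W_t)=\gamma_tZ\varphi(W_t)+d\varphi(W_t)[m_{t+1}]+\tilde O(\gamma_t\alpha_t), \tag{3}$$

where $d\varphi$ is extended by zero on normal vectors.

**Lemma A.2 (rate).** *Let $W_t$ follow $Z$. Let $N$ and $D\ge0$ be smooth, $\mathcal C\subset\mathbb R$ finite, and $0<\rho\le1$. Suppose that on $\mathcal M$*

$$\|dN\|^2\le CD,\qquad ZD\le CD,\qquad \operatorname{dist}(N,\mathcal C)\le CD^\rho .$$

*Consider the event that $ZN(W_t)\ge cD(W_t)$ for some $c>0$ and all large $t$. Almost surely on this event, $D(W_t)=O(t^{-\delta})$ for some $\delta>0$, and $D(W_t)=\tilde O(\alpha_t)$ if $\rho=1$.*

*Proof.* Write $N_t,D_t$ for the values at $W_t$. Since $D$ is smooth and nonnegative, $\|dD\|^2\le CD$.

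Suppose $D_t=\tilde O(t^{-a})$ with $0\le a<\beta$. This is true for $a=0$. Put

$$\varepsilon=\min\{(\beta-a)/3,\ (1-j\beta)/2\},\qquad \ell_t=\lceil t^\varepsilon/\gamma_t\rceil=o(t).$$

Sum (3) for $N$ and for $D$ between times $t-\ell_t\le u<v\le t+\ell_t$. By Lemma A.1 the noise contributes $\tilde O(t^{(\varepsilon-a-\beta)/2})$, and the remainders contribute $\tilde O(t^{\varepsilon-\beta})$. Both are $\tilde O(t^{-a-\varepsilon})$. Hence, uniformly in $u,v$,

$$N_v-N_u\ge c\sum_{s=u}^{v-1}\gamma_sD_s-\tilde O(t^{-a-\varepsilon}), \tag{4}$$

$$D_v-D_u\le C\sum_{s=u}^{v-1}\gamma_sD_s+\tilde O(t^{-a-\varepsilon}). \tag{5}$$

*Convergence of $N_t$.* Take $a=0$. Since $N$ is bounded, (4) gives, for every large $t$, a time $t'\in(t,t+\ell_t)$ with $D_{t'}=O(t^{-\varepsilon})$. Iterating $t\mapsto t'$ gives a sequence of times along which $\operatorname{dist}(N,\mathcal C)\to0$. By (4), $N$ decreases by at most $o(1)$ between consecutive times. The nearest points of $\mathcal C$ are thus eventually nondecreasing, hence eventually equal to some $N_*$. Applying (4) on both sides of each intermediate time gives $N_t\to N_*$. Consequently $|N_t-N_*|\le CD_t^\rho$ for large $t$.

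*Improving the exponent.* Suppose $a=0$ or $\rho=1$. Then $N_t-N_*=\tilde O(t^{-a})$, and (4) bounds $\sum\gamma_sD_s$ over the whole window by $\tilde O(t^{-a})$. So the window contains times $u<t<v$ with $D_u,D_v=\tilde O(t^{-a-\varepsilon})$. For this pair, (4) gives $\sum_{s=u}^{v-1}\gamma_sD_s=\tilde O(t^{-\rho(a+\varepsilon)})$. Now (5), applied from $u$ to $t$, gives

$$D_t=\tilde O(t^{-\rho(a+\varepsilon)}).$$

The case $a=0$ proves the first claim. If $\rho=1$, iterate $a\mapsto a+\varepsilon$. The exponents tend to $\beta$. ∎

**Lemma A.3 (avoidance).** *Let $W_t$ follow $Z$, and let $y$ be a smooth vector-valued function on $\mathcal M$. The event that the following three conditions all hold has probability zero.*

*(i) $\|y(W_t)\|+\|Zy(W_t)\|=\tilde O(\sqrt{\alpha_t})$.*

*(ii) $\langle y,Zy\rangle(W_t)\ge-o(\alpha_t)$.*

*(iii) $\liminf_t\,(t\gamma_t\alpha_t)^{-1}\sum_{s=t}^{2t-1}\mathbb E_s\|dy(W_s)[m_{s+1}]\|^2>0$.*

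*Proof.* Put $y_s=y(W_s)$ and $\mu_{s+1}=dy(W_s)[m_{s+1}]$. By (3) and (i),

$$\|y_{s+1}\|^2-\|y_s\|^2=2\gamma_s\langle y,Zy\rangle(W_s)+2\langle y_s,\mu_{s+1}\rangle+\|\mu_{s+1}\|^2+\tilde O(\gamma_s\alpha_s^{3/2}).$$

Sum over $t\le s<2t$. The left side is $\tilde O(\alpha_t)$. Lemma A.1 gives

$$\sum_s\langle y_s,\mu_{s+1}\rangle=\tilde O(\alpha_t\sqrt{t\gamma_t}),\qquad \sum_s\big(\|\mu_{s+1}\|^2-\mathbb E_s\|\mu_{s+1}\|^2\big)=\tilde O(\sqrt t\,\gamma_t\alpha_t).$$

Since $t\gamma_t$ grows like a positive power of $t$, these three quantities and the summed remainder are $o(t\gamma_t\alpha_t)$. With (ii) we obtain $\sum_s\mathbb E_s\|\mu_{s+1}\|^2=o(t\gamma_t\alpha_t)$, which contradicts (iii). ∎

## B. Proof of Theorem 4.1

The update rule gives $\|X_{t+1}-X_t-\alpha_tG\|\le C\alpha_t^2\|G\|^2$, and (A2) gives $\|A_t\|=\tilde O(1)$. So $X_t$ follows $Z_0=\operatorname{Grad}f$ with gain $\alpha_t$ and noise $\alpha_t(G-\mathbb E_tG)$.

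Put $P=XX^\top$, $N=f$ and $D=\|Z_0\|^2=\frac12\|[A,P]\|^2$. Then $Z_0N=\|dN\|^2=D$ and $Z_0D\le\|dD\|\|Z_0\|\le CD$.

Write $P$ in blocks according to the distinct eigenspaces of $A$. The off-diagonal blocks are $O(\sqrt D)$. Since $P^2=P$, each diagonal block $B$ satisfies $B-B^2=O(D)$, so its trace is within $O(D)$ of an integer. Thus $f$ is within $O(D)$ of a finite set. Lemma A.2 gives $D(X_t)=\tilde O(\alpha_t)$.

Fix $i\le q$. Since $\lambda_i$ is simple, $P_{ii}=u_i^\top Pu_i$ is one of the diagonal blocks. Along the trajectory its increments tend to zero. Hence either $P_{ii}=\tilde O(\alpha_t)$ or $1-P_{ii}=\tilde O(\alpha_t)$.

We exclude the first case with Lemma A.3, taking $y=V_\perp^\top Pu_i$. In that case $Pu_i=\tilde O(\sqrt{\alpha_t})$. The identities $Z_0P=AP+PA-2PAP$ and $PAPu_i=APu_i+[P,A]Pu_i$ give

$$Z_0y=(\lambda_iI-\Sigma_\perp)y+\tilde O(\alpha_t).$$

So (i) and (ii) hold. At any limit point $X$ of the trajectory, the span of $X$ is invariant and orthogonal to $u_i$. There $\mathbb EG=0$ and

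$$dy[G]=p_r^{-1}(u_i^\top A_tXe_r)\,V_\perp^\top Xe_r .$$

Since the span differs from $\operatorname{span}V$, some column has $V_\perp^\top Xe_r\neq0$. By (A3), the variance of $dy[G]$ is positive. This variance is continuous in $X$ and the limit set is compact, so (iii) holds. The first case therefore has probability zero.

It follows that $\|V_\perp^\top X_t\|^2=\sum_{i\le q}(1-P_{ii})=\tilde O(\alpha_t)$. ∎

## C. Proof of Lemma 4.3

**Step 1: one-step expansion.** The curve $\alpha\mapsto R_X(\alpha G)$ rotates column $r$ toward $v$ by the angle $2\arctan(\alpha\|v\|/2)$. Its $d$-th derivative is $O(\|G\|^d)$, and it is *horizontal*, meaning $X^\top X'=0$ along it. For smooth $\varphi$, therefore,

$$\mathbb E_t\varphi(X_{t+1})=\big(\varphi+\alpha_tL_1\varphi+\alpha_t^2L_2\varphi\big)(X_t)+O(\alpha_t^3). \tag{6}$$

Here $L_1\varphi=d\varphi[\operatorname{Grad}f]$ and $L_2\varphi=\frac12\mathbb E\,\partial_\alpha^2\varphi(R_X(\alpha G))|_{\alpha=0}$ are smooth functions of $X$. Moreover, $\varphi(X_{t+1})-\mathbb E_t\varphi(X_{t+1})$ equals $\alpha_td\varphi[G-\mathbb E_tG]$ plus a noise of scale $\alpha_t^2$.

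**Step 2: coordinates.** Every $X$ with $\|V_\perp^\top X\|<1$ has a unique, smooth representation

$$X=(VB+V_\perp K)Q,\qquad B=(I-K^\top K)^{1/2},\quad Q\in O(q).$$

Here $Q$ is the polar factor of $V^\top X$, and $K=V_\perp^\top XQ^\top$ has rows indexed by $k$. By Theorem 4.1, the coordinates $(Q_t,K_t)$ of $X_t$ exist for large $t$, and $K_t=\tilde O(\sqrt{\alpha_t})$. When applying (6), we extend functions of $(Q,K)$ from $\|K\|\le1/2$ to the whole manifold by a smooth cutoff.

Along a horizontal curve, $Q'Q^\top=-(BB'+K^\top K')$. The left side is skew-symmetric, and $[B,B']=O(\|K\|^3\|K'\|)$. Taking skew parts gives

$$Q'Q^\top=-\tfrac12(K^\top K'-K'^\top K)+O(\|K\|^3\|K'\|). \tag{7}$$

In particular, $K'=V_\perp^\top X'Q^\top+O(\|K\|^2\|X'\|)$.

Define the invertible linear map $\mathcal LK=\Sigma_\perp K-K\Sigma$, so that $(\mathcal LK)_{ki}=-g_{ik}K_{ki}$. In the direction $X'=\operatorname{Grad}f$ we obtain

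$$K'=\mathcal LK+O(\|K\|^3),\qquad Q'Q^\top=\tfrac12[K^\top K,\Sigma]+O(\|K\|^4). \tag{8}$$

In the direction $X'=G$ we obtain $K'=\xi+O(\|K\|\|A_t\|)$, where

$$\xi=p_r^{-1}V_\perp^\top A_tVQ_rQ_r^\top,\qquad \mathbb E\xi=0,\qquad \mathbb E\,\xi_{ki}\xi_{kj}=(\Theta_k)_{ij}. \tag{9}$$

**Step 3: first correction.** Define a skew-symmetric matrix $J$ and an orthogonal matrix $F$ by

$$J(K)_{ij}=\sum_k\frac{\lambda_j-\lambda_i}{2(g_{ik}+g_{jk})}K_{ki}K_{kj},\qquad F=e^{J(K)}Q .$$

Since $dJ(K)[\mathcal LK]=-\frac12[K^\top K,\Sigma]$, equation (8) gives $L_1F=O(\|K\|^4)$. Equation (7) gives

$$dF[G]=\Xi(K,\xi)Q+O(\|K\|^2\|A_t\|),\qquad \Xi(K,\xi)_{ij}=\sum_k\frac{g_{jk}K_{kj}\xi_{ki}-g_{ik}K_{ki}\xi_{kj}}{g_{ik}+g_{jk}}. \tag{10}$$

Along a Cayley curve starting at $K=0$, we have $K(\alpha)=\alpha\xi+O(\alpha^2)$, and (7) gives $Q(\alpha)=Q+O(\alpha^3)$. Thus $F(\alpha)=(I+\alpha^2J(\xi))Q+O(\alpha^3)$. By (9), $\mathbb EJ(\xi)=\Omega(Q)$. Expanding the smooth function $L_2F$ in $K$, we get

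$$L_2F=\big(\Omega(Q)+H(Q,K)\big)Q+O(\|K\|^2),$$

where $H$ is linear in $K$ and smooth in $Q$.

The matrix $H$ is skew-symmetric. Indeed, differentiating $FF^\top=I$ twice along a Cayley curve gives $F''F^\top+FF''^\top=-2F'F'^\top$, whose expectation is $O(\|K\|^2)$ by (10).

**Step 4: second correction.** Put $J_1=-H(Q,\mathcal L^{-1}K)$ and $F_1=J_1F$. By (8), $L_1F_1=-HQ+O(\|K\|^3)$. For $F^{(t)}=F+\alpha_tF_1$, equation (6) now gives

$$\mathbb E_tF^{(t)}(X_{t+1})-F^{(t)}(X_t)=\alpha_t^2Z(Q_t)+O\big(\alpha_t\|K_t\|^4+\alpha_t^2\|K_t\|^2+\alpha_t^3\big).$$

The error is $\tilde O(\alpha_t^3)$. Replacing $F^{(t)}(X_{t+1})$ by $F^{(t+1)}(X_{t+1})$ costs $\tilde O(\alpha_t^{3/2}/t)$, which is also $\tilde O(\alpha_t^3)$ because $\beta<1/2$.

Define $W_t=(e^{\alpha_tJ_1}F)(X_t)$ if $\|V_\perp^\top X_t\|\le1/2$, and $W_t=I$ otherwise. Then $W_t\in O(q)$, and

$$W_t=F^{(t)}(X_t)+\tilde O(\alpha_t^3)=Q_t+\tilde O(\alpha_t).$$

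Let $m_{t+1}=F^{(t)}(X_{t+1})-\mathbb E_tF^{(t)}(X_{t+1})$. By Step 1 and (10), this is a noise of scale $\alpha_t(\|V_\perp^\top X_t\|+\alpha_t)=\tilde O(\alpha_t^{3/2})$. This proves the lemma. ∎

Thus $W_t$ follows the field (1) with gain $\alpha_t^2$. If $\xi_t$ denotes (9) at step $t$, the same estimates give

$$\mathbb E_t\|m_{t+1}-\alpha_t\Xi(K_t,\xi_t)W_t\|^2=\tilde O(\alpha_t^4). \tag{11}$$

The leading noise term vanishes at $K_t=0$. We will bound it below on average with the following lemma.

**Lemma C.1.** *Let $\psi(Q,K)$ be a quadratic form in $K$ with coefficients smooth in $Q$. Put $\bar\psi(Q)=\int_0^\infty\mathbb E\,\psi(Q,e^{\tau\mathcal L}\xi)\,d\tau$. Then almost surely*

$$\sum_{s=t}^{2t-1}\alpha_s\psi(Q_s,K_s)=\sum_{s=t}^{2t-1}\alpha_s^2\bar\psi(Q_s)+o(t\alpha_t^2).$$

*Proof.* Let $\Psi(Q,K)=\int_0^\infty\psi(Q,e^{\tau\mathcal L}K)\,d\tau$. By Step 2, $L_1\Psi=-\psi+O(\|K\|^4)$ and $L_2\Psi=\bar\psi+O(\|K\|)$. So the increment of $\Psi(X_s)$ equals $-\alpha_s\psi+\alpha_s^2\bar\psi+\tilde O(\alpha_s^{5/2})$ plus a noise of scale $\tilde O(\alpha_s^{3/2})$. After summation, the boundary terms, remainders and noise total $\tilde O(\alpha_t+t\alpha_t^{5/2}+\sqrt t\,\alpha_t^{3/2})=o(t\alpha_t^2)$. ∎

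## D. Proofs of Proposition 3.1 and Lemmas 4.4–4.5

**Proof of Proposition 3.1.** By skew-symmetry and (1),

$$Zh_r=\sum_{i,j}(\lambda_i-\lambda_j)\Omega_{ij}Q_{ir}Q_{jr}=-\sum_k\sum_sM_{rsk}T_{sk},$$

where

$$M_{rsk}=\sum_{i,j}\frac{(g_{ik}-g_{jk})^2}{2(g_{ik}+g_{jk})}\,z_iz_j,\qquad z_i=Q_{ir}Q_{is}.$$

Since $\sum_sQ_{is}Q_{js}=0$ for $i\ne j$, we have $\sum_sM_{rsk}=0$. For $s\ne r$ we have $\sum_iz_i=0$. The identity

$$\frac{(g-g')^2}{2(g+g')}=\frac{g+g'}2-2gg'\int_0^\infty e^{-\tau(g+g')}d\tau$$

then gives $M_{rsk}=-w_{rsk}$, and the formula follows. By (A1), the functions $e^{-\tau g_{ik}}$, $i\le q$, are linearly independent. So $w_{rsk}$ is a positive definite quadratic form in $z$. ∎

**Proof of Lemma 4.4.** Put $P=P_S$, $N=\operatorname{tr}(\Sigma P)=\sum_{r\in S}h_r$, and

$$D=\sum_{i\neq j}P_{ij}^2=\sum_iP_{ii}(1-P_{ii})=\sum_{r\in S,\,s\notin S}\ \sum_iQ_{ir}^2Q_{is}^2 .$$

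We check the hypotheses of Lemma A.2 with $\rho=1$.

At any $Q$, rounding the diagonal of $P$ gives a set $\mathcal I$ with $P=E_{\mathcal I}+O(\sqrt D)$ and $N=\sum_{i\in\mathcal I}\lambda_i+O(D)$. For skew $\Gamma$ we have $dN[\Gamma Q]=\operatorname{tr}(\Gamma[P,\Sigma])$, so $\|dN\|^2\le CD$.

Each $\Theta_k$ commutes with $P$, so its entries between $\mathcal I$ and $\mathcal I^c$ are $O(\sqrt D)$. By (1), the same is true of $\Omega$. Hence $ZP=[\Omega,P]=O(\sqrt D)$ and $ZD\le CD$.

Finally, sum Proposition 3.1 over $r\in S$. Exchanges within $S$ cancel, and the hypothesis gives $ZN(W_t)\ge cD(W_t)$ for large $t$.

Therefore $D(W_t)=\tilde O(\alpha_t)$. The set $\mathcal I$ is eventually constant because $W_{t+1}-W_t\to0$. ∎

**Proof of Lemma 4.5.** We may assume $\delta\le\beta/2$. Write $P_j=P_{S_j}$. Applying Lemma 4.4 to each $S_1\cup\dots\cup S_j$ and subtracting, we get

$$P_j(W_t)=E_{\mathcal I_j}+\tilde O(\sqrt{\alpha_t})$$

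for some partition $(\mathcal I_j)$. If this partition is not the asserted one, there are $j<l$, $a\in\mathcal I_j$ and $b\in\mathcal I_l$ with $\lambda_b>\lambda_a$. There are finitely many such configurations. We exclude each by applying Lemma A.3 to $y=(P_j)_{ab}$.

*Drift.* All quantities here are evaluated at $W_t$. For $j'\notin\{j,l\}$,

$$|(P_{j'})_{ab}|\le\|P_{j'}e_a\|\|P_{j'}e_b\|=\tilde O(\alpha_t).$$

Since the projectors sum to $I$, it follows that $(P_l)_{ab}=-y+\tilde O(\alpha_t)$.

The matrix $\Delta_k=\Theta_k-\sum_{j'}T^*_{j'k}P_{j'}$ is $O(t^{-\delta})$ and commutes with $P_j$. Thus

$$(\Delta_k)_{ab}=[E_{\mathcal I_j}-P_j,\Delta_k]_{ab}=\tilde O(t^{-\delta}\sqrt{\alpha_t}).$$

Consequently $(\Theta_k)_{ab}=(T^*_{jk}-T^*_{lk})y+\tilde O(t^{-\delta}\sqrt{\alpha_t})$.

All off-diagonal entries of $\Theta_k$ are $\tilde O(t^{-\delta})$, so $\Omega=\tilde O(t^{-\delta})$. Since $[\Omega,E_{\mathcal I_j}]_{ab}=-\Omega_{ab}$, we conclude that

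$$Zy=[\Omega,P_j]_{ab}=\kappa y+\tilde O(t^{-\delta}\sqrt{\alpha_t}),\qquad \kappa=\sum_k\frac{(\lambda_b-\lambda_a)(T^*_{lk}-T^*_{jk})}{2(g_{ak}+g_{bk})}>0 .$$

This gives (i) and (ii).

*Noise.* For skew $\Gamma$,

$$dy[\Gamma W_t]=[\Gamma,P_j]_{ab}=-\Gamma_{ab}+\tilde O(\sqrt{\alpha_t})\|\Gamma\|.$$

Let $\psi(Q,K)=\mathbb E\,\Xi(K,\xi)_{ab}^2$. By (11),

$$\mathbb E_t\,(dy[m_{t+1}])^2\ge\tfrac12\alpha_t^2\psi(Q_t,K_t)-\tilde O(\alpha_t^4).$$

By Lemma C.1 and compactness, (iii) follows once we show that $\bar\psi(Q)>0$ at every limit point $Q$ of $Q_t$. Here

$$\bar\psi(Q)=\int_0^\infty\mathbb E\,\Xi(e^{\tau\mathcal L}\xi,\xi')_{ab}^2\,d\tau ,$$

where $\xi,\xi'$ are independent copies of (9), built from samples $\hat A,\hat A'$.

Choose columns $r,r'$ with $Q_{br}\ne0$ and $Q_{ar'}\neq0$. At a limit point, the columns in $S_{j'}$ are supported on $\mathcal I_{j'}$ for every $j'$. Hence $r\in S_l$ and $Q_{ar}=0$. With positive probability, $\xi$ uses column $r$ and $\xi'$ uses column $r'$. In that case, with $x=VQ_r$ and $x'=VQ_{r'}$,

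$$\Xi(e^{\tau\mathcal L}\xi,\xi')_{ab}=\frac{Q_{br}Q_{ar'}}{p_rp_{r'}}\sum_k\frac{g_{bk}\,e^{-\tau g_{bk}}}{g_{ak}+g_{bk}}\,(u_k^\top\hat Ax)(u_k^\top\hat A'x').$$

Let $u$ be the projection of $\hat A'x'$ onto the eigenspace of $\lambda_{q+1}$. The coefficient of the slowest exponential above is a nonzero multiple of $u^\top\hat Ax$. By (A3), $u\ne0$ with positive probability. Conditionally on such a $u$, (A3) again gives $u^\top\hat Ax\ne0$ with positive probability. The displayed function of $\tau$ is then not identically zero, so $\bar\psi(Q)>0$. ∎

## E. Proofs of Theorems 4.2 and 4.6

**Proof of Theorem 4.2.** The hypothesis gives $T_{sk}-T_{rk}\ge c>0$ on all of $O(q)$ whenever $r<s$. Apply Lemma 4.4 to each $S=\{1,\dots,r\}$ and subtract. Each $P_{\{r\}}(W_t)$ then converges at rate $\tilde O(\sqrt{\alpha_t})$. So does $T_{rk}(W_t)$, which is a linear function of it.

Lemma 4.5 with $S_r=\{r\}$ now gives $P_{\{r\}}(W_t)=e_re_r^\top+\tilde O(\sqrt{\alpha_t})$. Hence $W_te_r=\pm e_r+\tilde O(\sqrt{\alpha_t})$. The sign is eventually constant because the increments tend to zero. Lemma 4.3 transfers the bound to $X_t$.

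For the last assertion, apply Lemma C.1 to $\psi=\|KQ_r\|^2=\|V_\perp^\top Xe_r\|^2$. By (A3), $\mathbb E\|\xi Q_r\|^2>0$, so $\bar\psi\ge c>0$ on $O(q)$. The average of $\|V_\perp^\top x_{s,r}\|^2$ over $t\le s<2t$ is therefore eventually at least $c\alpha_t$. ∎

**Proof of Theorem 4.6.** Put $\theta_r=h_r/p_r$ and $\Theta=\sum_r\theta_rQ_rQ_r^\top$, so that $T_{rk}=c_k\theta_r$ and $\Theta_k=c_k\Theta$.

*The temperatures converge.* Let

$$N=-\sum_rh_r^2/p_r,\qquad D=\sum_{i\ne j}\Theta_{ij}^2 .$$

For skew $\Gamma$, we have $dN[\Gamma Q]=-2\sum_{i,j}(\lambda_i-\lambda_j)\Gamma_{ij}\Theta_{ij}$. Hence $\|dN\|^2\le CD$ and

$$ZN=\sum_k\sum_{i,j}\frac{c_k(\lambda_i-\lambda_j)^2}{g_{ik}+g_{jk}}\,\Theta_{ij}^2\ \ge\ cD .$$

Also $\|Z\|\le C\sqrt D$, so $ZD\le CD$.

On $\mathcal Z=\{D=0\}$ the matrix $\Theta$ is diagonal. For a level set $S$ of $r\mapsto\theta_r$, the matrix $P_S$ is a spectral projector of $\Theta$, so it equals some $E_{\mathcal I}$. The value of $\theta_r$ on $S$ is then $\sum_{i\in\mathcal I}\lambda_i/\sum_{r\in S}p_r$. Thus $\theta$ and $N$ take finitely many values on $\mathcal Z$.

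We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7): if $\varphi,D$ are continuous semialgebraic functions on a compact semialgebraic set, and $\varphi$ vanishes wherever $D$ does, then $|\varphi|\le C|D|^\rho$ for some $C$ and $\rho\in(0,1]$. It gives $\operatorname{dist}(Q,\mathcal Z)\le CD^\rho$ on $O(q)$.

Lemma A.2 therefore applies, and $\theta(W_t)$ is within $O(t^{-\delta})$ of a finite set for some $\delta>0$. Its increments tend to zero, so $\theta(W_t)=\theta^\infty+O(t^{-\delta})$ for some vector $\theta^\infty$.

*Identification of the limit.* Let $S_1,S_2,\dots$ be the level sets of $\theta^\infty$, in increasing order of value. Lemma 4.5 gives $P_{S_j}(W_t)=E_{\mathcal I_j}+\tilde O(\sqrt{\alpha_t})$, with consecutive intervals $\mathcal I_j$.

Put $h_r^\infty=p_r\theta_r^\infty$. For $r\in S_j$, this number lies in the convex hull of $\{\lambda_i:i\in\mathcal I_j\}$. If $r\in S_j$, $s\in S_l$ and $j<l$, then $h_r^\infty>h_s^\infty>0$ and $\theta_r^\infty<\theta_s^\infty$. Hence $p_r>p_s$, and so $r<s$. It follows that $S_j=\mathcal I_j$ and that $h^\infty_r$ is nonincreasing in $r$.

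Consider the polygon through the points $(p_1+\dots+p_r,\ h^\infty_1+\dots+h^\infty_r)$. Its slopes $\theta_r^\infty$ are nondecreasing, so it is convex. It lies on or below the points (2), because a sum of $r$ Rayleigh quotients of orthonormal vectors is at most $\lambda_1+\dots+\lambda_r$. It meets those points at both ends and at every change of slope, because $P_{S_j}(W_t)\to E_{S_j}$. It is therefore their greatest convex minorant, and $\theta^\infty=\theta^*$. Lemma 4.3 transfers both main conclusions to $X_t$.

*Part (a).* If $\lambda_r/p_r$ is nondecreasing, then $h^\infty_r=\lambda_r$ for all $r$. The matrix $W_t^\top\Sigma W_t$ has the same norm as $\Sigma$, and its diagonal tends to that of $\Sigma$, so it tends to $\Sigma$. By (A1) and the vanishing increments, $W_t$ converges to a diagonal sign matrix.

Conversely, if $X_t$ converges to a matrix of eigenvectors, then $h^\infty$ is a nonincreasing rearrangement of $(\lambda_1,\dots,\lambda_q)$. Hence $\lambda_r/p_r=\theta^*_r$, which is nondecreasing.

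*Part (b).* The hypothesis says that the points (2) lie on or above the chord joining the first and last of them. That chord is then the minorant, and its slope is $\operatorname{tr}\Sigma$. ∎

## F. Proof of Proposition 4.7

Put $\varphi(X)=\|V_\perp^\top X\|^2$, $Y=V^\top X$ and $\Lambda=\sum_t\alpha_t^2<\infty$. By (8), there is $\varphi_0>0$ such that $L_1\varphi\le-c\varphi$ and $\|L_1Y\|\le C\varphi$ on $\{\varphi\le\varphi_0\}$. Let $\tau$ be the first time at which $\varphi(X_t)>\varphi_0$.

Since $\varphi(X_1)=0$, summing (6) up to $\tau$ gives

$$\mathbb E\sum_{t<\tau}\alpha_t\varphi(X_t)\le C\Lambda .$$

Apply (6) to $Y$, and Doob's inequality to its martingale part. This yields

$$\mathbb E\sup_t\|Y_{t\wedge\tau}-Y_1\|\le C(\Lambda+\sqrt\Lambda).$$

Finally,

$$\varphi(X_t)\le\|X_t-X_1\|^2=2\langle Y_1-Y_t,Y_1\rangle\le2\sqrt q\,\|Y_t-Y_1\|.$$

As $\eta\to0$ we have $\Lambda\to0$. By Markov's inequality, $\sup_t\|X_{t\wedge\tau}-X_1\|^2\le\min(\varepsilon^2,\varphi_0)$ with probability tending to one. On that event $\tau=\infty$, which proves the proposition. ∎
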